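# How Sequential Must a Histogram Transform Ensemble Be? The Exact Trade-off Between Rounds and Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram transform regressors can be averaged in parallel or boosted in sequence. We ask how many cells of the fitted model each sequential round saves. Consider $\alpha$-Hölder regression on $[0,1]^d$ with $\alpha>1$, $d\ge2$, uniform design and interior risk. For every $L$, we determine up to constants the smallest worst-case risk of an ensemble with $L$ rounds and $N$ cells. The least number of cells that attains the minimax rate has order $n^{\nu_L/(2\alpha+d)}$, where
$$\nu_L=d+\frac{(d-1)\,q^L}{1+q+\dots+q^{L-1}},\qquad q=\frac{2(\alpha-1)}{d-1}.$$
Every additional round therefore saves a polynomial factor. The lower bound allows arbitrary bin widths and bounded signed weights. For $\alpha<(d+1)/2$, the number of rounds needed to reach both the minimax rate and the size of a single histogram, up to logarithmic factors, is $(1+o(1))\log\log n/\log(1/q)$. With one common bin width, $o(\log n)$ rounds give no polynomial saving.

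## 1 Introduction

Ensemble methods are usually divided into two families. Parallel methods fit their base learners independently to the labels. Sequential methods fit each base learner to the residuals left by its predecessors. Histogram transforms, which are randomly rotated and shifted cubic grids, allow a clean comparison because both families can use exactly the same base learner. Averaging gives the *parallel ensemble histogram transform* (PEHT) [10], and boosting gives the *boosted histogram transform* (BHT) [4].

Hang [8] proposed the *adaptive boosting histogram transform* (ABHT), whose bin width decreases during training, and compared it with PEHT. The advantage shown there comes from smoothness that varies over the domain, and it holds for sample sizes below a critical value.

Between the two families lies a whole scale of methods. An ensemble may be trained in $L$ rounds, each of which fits many histograms in parallel to the current residuals. Are two rounds better than one, and three better than two? Convergence rates alone cannot decide this, because a large debiased parallel ensemble is already minimax optimal in the interior of the domain [5]. We show that the question has a sharp answer once the cells of the ensemble are counted. Our contributions are the following.

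*(i)* We prove matching upper and lower bounds on the best risk with $n$ observations, $N$ cells and $L$ rounds. They concern the residual iteration itself, with ordinary empirical cell means. For fixed $L$ they match without logarithmic factors.

*(ii)* We deduce a strict hierarchy: $L+1$ rounds reach the minimax rate with polynomially fewer cells than $L$ rounds. No variation in smoothness is needed. Below the smoothness $(d+1)/2$, we find the number of rounds that exhausts the gain, including its leading constant.

*(iii)* We show that this gain depends on varying the bin width, one of the features that distinguish ABHT from BHT.

Section 2 fixes the setting and Section 3 defines the ensembles. Section 4 states the results and relates them to earlier work. Section 5 gives the error analysis, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$, $\mathcal X=[0,1]^d$ and $Q=[1/4,3/4]^d$. We write $\mu$ for Lebesgue measure, $\mu_n$ for the empirical measure of the covariates, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_Q$ for the norm of $L_2(Q,\mu)$.

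The constants $c,C>0$ may change from line to line. They depend only on $d$ and on the parameters $\alpha,\sigma,W$ introduced below. To keep track of the number $L$ of rounds, we use the convention
$$A\lesssim B\quad\text{means}\quad A\le C^LB .$$

### 2.2 Least Square Regression

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are i.i.d. uniform on $\mathcal X$, as in [8]. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean zero and variance $\sigma^2\in(0,\infty)$.

Fix $\alpha>1$ and put $k=\lceil\alpha\rceil-1$. The class $\mathcal C^\alpha$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant one. The worst-case excess risk of an estimator $F$ is
$$\mathcal R(F)=\sup_{f\in\mathcal C^\alpha}\mathbb E\|F-f\|_Q^2 .$$
Restricting the loss to the interior removes the boundary effect, as in [4, 10, 15]. Our lower bounds hold a fortiori for the risk on all of $\mathcal X$.

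### 2.3 Histogram Transform for Regression

A histogram transform of width $h$ is the map $H(x)=h^{-1}Rx+b$. Here $R$ is a random rotation, and $b$ is uniform on $[0,1]^d$ and independent of $R$. In [8] the rotation is uniformly distributed; we allow any fixed law. The cell of $x$ is the cube $A_H(x)=\{y\in\mathbb R^d:\lfloor H(y)\rfloor=\lfloor H(x)\rfloor\}$.

For $u\in\mathbb R^n$, let $\hat P_Hu(x)$ be the mean of those $u_i$ with $X_i\in A_H(x)$, and zero if there are none. For a function $u$, we apply this definition to $u_i=u(X_i)$. Let $P_Hu(x)$ be the Lebesgue mean of $u$ over $A_H(x)$. The averages over the transform are denoted by
$$\hat K_h=\mathbb E_H\hat P_H,\qquad K_h=\mathbb E_HP_H .$$

## 3 Histogram Transform Ensembles with $L$ Rounds

### 3.1 General Ensembles

Fix a constant $W\ge\lceil\alpha/2\rceil$.

**Definition 1.** An *$L$-round ensemble* is specified by disjoint finite index sets $\mathcal T_1,\dots,\mathcal T_L$, possibly empty, and by deterministic widths $h_t\in(0,1]$ and weights $w_t\in\mathbb R$ with $\sum_{t\in\mathcal T_l}|w_t|\le W$ for each $l$. Transforms $H_t$ of width $h_t$ are drawn independently of one another and of the data. Starting from $F_0=0$, we set
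$$F_l=F_{l-1}+\sum_{t\in\mathcal T_l}w_t\,\hat P_{H_t}(Y-F_{l-1}),\qquad l=1,\dots,L.$$
The output is $F_L$, and the *size* of the ensemble is $\sum_th_t^{-d}$.

Up to a factor depending on $d$, the size is the total number of cells that meet $\mathcal X$.

PEHT is the case $L=1$ with equal weights. Its debiased versions have $L=1$ and signed weights. BHT has one histogram per round, a common width, and the learning rate as weight. The region selection and data-driven tuning of ABHT are not part of the definition.

### 3.2 A Coarse-to-Fine Ensemble

Put $s_0=0$ and
$$q=\frac{2(\alpha-1)}{d-1},\qquad s_l=1+q+\dots+q^{l-1},\qquad\theta_L=\frac{d-1}{s_L}.$$
Since $s_l-qs_{l-1}=1$, every $h>0$ satisfies
$$\big(h^{s_l/s_L}\big)^{1-d}\,\big(h^{s_{l-1}/s_L}\big)^{2\alpha-2}=h^{-\theta_L},\qquad l=1,\dots,L.\tag{1}$$

Let $p=\lceil\alpha/2\rceil$ and $\beta_j=2(-1)^{j-1}\binom{2p}{p+j}/\binom{2p}{p}$ for $j=1,\dots,p$. The central difference of order $2p$ annihilates every polynomial $\pi$ of degree less than $2p$. For such $\pi$ we therefore have
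$$\sum_{j=1}^p\beta_j\,\frac{\pi(j)+\pi(-j)}2=\pi(0).\tag{2}$$
In particular $\sum_j\beta_j=1$. Moreover, $\sum_j|\beta_j|=4^p/\binom{2p}{p}-1\le2\sqrt p-1\le W$.

**Definition 2.** Let $N\ge1$, $N^{-1/d}\le h\le1$ and $\kappa=1/(4p\sqrt d\,L)$. Set
$$\mathfrak h_l=h^{s_l/s_L},\qquad T_l=\lceil N\mathfrak h_l^d\rceil .$$
Round $l$ of the *coarse-to-fine ensemble with parameters $(h,N)$* contains, for each $j\le p$, exactly $T_l$ histograms of width $j\kappa\mathfrak h_l$ and weight $\beta_j/T_l$.

Since $N\mathfrak h_l^d\ge1$, the size is at most $2pL\kappa^{-d}N$. For $\alpha\le2$, every round is an ordinary PEHT fitted to the residuals.

The idea is as follows. Each round removes bias but adds random jumps along its cell boundaries. Coarse histograms have few cells, so many of them can be averaged. Later rounds then confine each jump to a strip of width about $h$. The resulting error from round $l$ has order $h\,\mathfrak h_l^{1-d}\mathfrak h_{l-1}^{2\alpha-2}/N$, and (1) makes these errors equal.

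## 4 Main Results

For $n,L\in\mathbb N$ and $N\ge1$, define
$$\Psi_L(n,N)=\min_{N^{-1/d}\le h\le1}\Big\{h^{2\alpha}+\frac1{nh^d}+\frac{h^{1-\theta_L}}N\Big\}.$$
For $L=1$, the last term is the familiar randomization error $h^2/T$ of $T=Nh^d$ averaged histograms.

### 4.1 Upper Bound

**Theorem 1.** *For all $n$, $N$ and $L$, there is an $L$-round ensemble of size at most $N$ with*
$$\mathcal R(F_L)\le C^L\,\Psi_L(n,N).$$

### 4.2 Lower Bounds

**Theorem 2.** *For all $n$, $N$ and $L$, every $L$-round ensemble of size at most $N$ satisfies*
$$\mathcal R(F_L)\ge C^{-L^2}\,\Psi_L(n,N).$$

Thus no mixture or ordering of widths, and no admissible choice of signs and learning rates, improves the order in Theorem 1.

**Theorem 3.** *If all histograms of an $L$-round ensemble of size at most $N$ have the same width, then $\mathcal R(F_L)\ge C^{-L}\,\Psi_1(n,N)$.*

With a common width, $o(\log n)$ rounds therefore improve on the best one-round risk by at most a factor $n^{o(1)}$.

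### 4.3 Comparison of Different Numbers of Rounds

Let $\nu_L=2\alpha-1+\theta_L=d+q^L\theta_L$. This sequence decreases strictly from $\nu_1=d+2\alpha-2$ to the limit $d\vee(2\alpha-1)$.

**Corollary 1.** *Fix $L$ and a sufficiently large constant $\Gamma$. The least size of an $L$-round ensemble with $\mathcal R(F_L)\le\Gamma n^{-2\alpha/(2\alpha+d)}$ has exact order $n^{\nu_L/(2\alpha+d)}$. At size $n^{\nu_{L+1}/(2\alpha+d)}$, the minimax rate is attained with $L+1$ rounds, while every $L$-round ensemble misses it by a positive power of $n$.*

For $\alpha=2$ and $d=5$, the required sizes are as follows.

| Rounds | 1 | 2 | 3 | $L\to\infty$ |
|---|---|---|---|---|
| Size | $n^{7/9}$ | $n^{17/27}$ | $n^{37/63}$ | $n^{5/9}$ |

The natural benchmark is $n^{d/(2\alpha+d)}$, the size of one histogram at the minimax bandwidth. No number of rounds can beat this order. Indeed, $F_L$ lies in a space of dimension at most $CN$ that is independent of $f$. On average, such a space misses at least half the energy of a sum of $2CN$ disjoint equal bumps with random signs, so $\mathcal R(F_L)\ge cN^{-2\alpha/d}$.

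**Corollary 2.** *Let $1<\alpha<(d+1)/2$, $\tau\in(0,1)$ and $L_n=\log\log n/\log(1/q)$. The following hold for all large $n$.*

*(i) Some ensemble with $\lceil L_n\rceil$ rounds has size at most $e\,n^{d/(2\alpha+d)}$ and risk at most $(\log n)^Cn^{-2\alpha/(2\alpha+d)}$.*

*(ii) If an ensemble with at most $(1-\tau)L_n$ rounds has size at most $\Gamma n^{d/(2\alpha+d)}$ and risk at most $\Gamma n^{-2\alpha/(2\alpha+d)}$, then $\Gamma\ge\exp(c(\log n)^\tau)$.*

### 4.4 Comments and Discussions

**Parallel ensembles.** The term $h^2/T$ goes back to the analysis of purely random forests by Arlot and Genuer [1]. The guarantees for PEHT [10], Mondrian forests [15] and debiased Mondrian forests [5] use about $n^{(2\alpha-2)/(2\alpha+d)}$ base learners with $n^{d/(2\alpha+d)}$ cells each. This is the exponent $\nu_1$. For histogram transforms, Corollary 1 shows that it is optimal in one round and is already beaten in two. The weights $\beta_j$ are an instance of the generalized jackknife [17], which was applied to forests in [5].

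**Boosting.** Bühlmann and Yu [3] proved minimax rates for boosting a deterministic smoother, where no randomization error arises. The analyses in [4, 8, 9] replace the iteration by an empirical risk minimizer. Averaging several histograms within each round was proposed in [9], where the sufficient condition involves only the product of the number of rounds and the number of learners per round. Tiomoko [19] proved, for linear learners, that such averaging is equivalent to first order to lowering the learning rate. Neither work gives a lower bound relating rounds to size.

Trade-offs between rounds and work are known for classification with a black-box weak learner [6, 12, 14]. Those lower bounds construct an adversarial learner, whereas ours is fixed. Other related work separates joint from separate ridge fits on the same random trees [21] and compresses ensembles after training [20].

**Borrowed ideas.** Correcting residuals from coarse to fine scales is classical in multilevel interpolation [7], cascadic multigrid [2] and multilevel Monte Carlo approximation [11, 13]. Schedules that equalize errors as in (1), and the resulting $\log\log n$ rounds, appear in batched bandits [16]. To our knowledge, the exponents $\nu_L$ and the lower bounds are new.

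**Scope.** Size measures storage. It does not measure running time, since the coarse rounds contain many small histograms. The lower bounds use the independence of the transforms and the bound on the weights. They do not cover coupled grids, data-dependent weights, or a joint refit of all cell values.

## 5 Error Analysis

Put
$$\bar h=n^{-1/(2\alpha+d)},\qquad\bar N=n\bar h^2,\qquad\underline h=\bar N^{-1/d},\qquad\gamma=\bar h^{1/(3d)} .$$
Size $\bar N$ suffices for the minimax rate even in one round, so only smaller sizes need analysis. Every width in an ensemble of size at most $\bar N$ is at least $\underline h$.

We use one external result. For Gaussian noise, every estimator satisfies
$$\mathcal R(F)\ge c\,\bar h^{2\alpha}\tag{3}$$
by Stone's minimax bound [18]. Our ensembles are linear in $Y$, so their risk depends on the noise only through $\sigma^2$. Hence (3) holds for them under our assumptions.

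### 5.1 Error Analysis for the Coarse-to-Fine Ensemble

Let $U_l=I-\sum_{t\in\mathcal T_l}w_tP_{H_t}$, and let $r_l=U_l\cdots U_1f$ be the population residual on $\mathbb R^d$.

**Proposition 1.** *For the ensemble of Definition 2, all $f\in\mathcal C^\alpha$ and all $x$,*
$$\mathbb E\,r_L(x)^2\lesssim h^{2\alpha}+h^{1-\theta_L}/N .$$

**Proposition 2.** *If moreover its size is at most $\bar N$ and $n\ge C$, then $\mathbb E\|F_L-(f-r_L)\|_Q^2\lesssim(nh^d)^{-1}$.*

### 5.2 Error Analysis for an Arbitrary Ensemble

Consider an $L$-round ensemble of size at most $N\le\bar N$, and write $\mathcal R=\mathcal R(F_L)$. Let $\eta=C_0^{-L}$, where $C_0$ is a sufficiently large constant, and assume $\gamma\le\eta$. In this subsection and in Section 6.3, the constants $c,C$ and those hidden in $\lesssim$ do not depend on $C_0$.

The weight that round $l$ places on widths up to $\mathfrak h$ is
$$m_l(\mathfrak h)=\sum_{t\in\mathcal T_l:\ h_t\le\mathfrak h}|w_t| .$$
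Let $\delta_0$ be the smallest $\mathfrak h$ with $\max_lm_l(\mathfrak h)>\eta$, and put $\delta_0=1$ if there is none. The *resolution* of the ensemble is
$$\delta=\delta_0\vee(n\mathcal R)^{-1/d}.$$

**Proposition 3.** *We have $\delta\ge N^{-1/d}$, $\mathcal R\ge(n\delta^d)^{-1}$ and $\mathcal R\ge c(\eta\delta)^{2\alpha}$.*

The next proposition is the main step. It bounds from below the cost of passing from scale $\mathfrak h'$ to scale $\mathfrak h$ in a single round, whatever the later rounds do.

**Proposition 4.** *Let $\delta\le\mathfrak h\le\eta^2\mathfrak h'$ and $\mathfrak h'\le1$. Suppose that $m_l(\mathfrak h)>\eta$ and that $m_j(\mathfrak h')\le\eta$ for all $j<l$. Then*
$$\mathcal R\gtrsim\eta^{2\alpha+1}\,\frac{\delta\,\mathfrak h^{1-d}\,(\mathfrak h')^{2\alpha-2}}N .$$

## 6 Proofs

### 6.1 Auxiliary Lemmas

**Lemma 1.** *Let $H$ have width $h$.*

*(i) $K_hu(x)=\mathbb E\,u(x+hV)$, where $V$ is symmetric, $|V|\le\sqrt d$, and the law of $V$ does not depend on $h$ or $x$.*

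*(ii) $\mathbb P(A_H(x)\ne A_H(y))\le1\wedge(\sqrt d\,|x-y|/h)$.*

*(iii) Let $z=|z|e_1$ with $|z|\le h$. With probability at least $|z|/(\sqrt d\,h)$, we have $A_H(x+z)=A_H(x)+y$ for a vector $y$ with $y_1\ge h/\sqrt d$.*

*Proof.* Condition on $R$. The fractional part $b'$ of $H(x)$ is uniform, and $A_H(x)=x+hR^\top([0,1)^d-b')$; compare [8, Lemma 4]. This gives (i) with $V=R^\top(b''-b')$, where $b''$ is an independent copy of $b'$.

The $j$-th coordinates of $\lfloor H(x)\rfloor$ and $\lfloor H(y)\rfloor$ differ with probability $1\wedge(|(R(x-y))_j|/h)$. Summing over $j$ gives (ii).

In (iii), $y_1=h\sum_jR_{j1}(\lfloor H(x+z)\rfloor-\lfloor H(x)\rfloor)_j$, and every summand is nonnegative. Choose $j$ with $|R_{j1}|\ge d^{-1/2}$ and apply the same formula for the probability. ∎

Divide $\mathcal X$ into *small cubes* of side $a=1/\lceil(n\bar h)^{1/d}\rceil$. Then $a\le\gamma\underline h$ and $na^d\ge2^{-d}/\bar h$. Let $\mathcal E$ be the event that $|\mu_n(B)-\mu(B)|\le\gamma\mu(B)$ for every small cube $B$. Chernoff's inequality gives
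$$\mathbb P(\mathcal E^c)\le2a^{-d}\exp(-\gamma^2na^d/3)\le C/n .$$

A *step function* will mean a function that is constant on each cell of the common refinement of at most five cubic grids of width at least $\underline h$.

**Lemma 2.** *Let $n\ge C$ and suppose that $\mathcal E$ holds. Let $A\subset\mathcal X$ be a cube of any orientation with side $h\ge\underline h/(4\sqrt d)$.*

*(i) We have $\mu_n(A)\ge h^d/2$.*

*(ii) The empirical and Lebesgue means of $u$ over $A$ differ by at most $C\gamma\sup_A|u|$ if $u$ is a step function, and by at most $C\gamma\Lambda h$ if $u$ is $\Lambda$-Lipschitz.*

*(iii) Every cell of width $h\in[\underline h,1]$ that meets $Q$ has empirical mass at least $ch^d$.*

*Proof.* Let $u$ be a step function. At most $Ch/\underline h$ hyperplanes either bound $A$ or belong to the grids of $u$ and meet $A$. The small cubes that meet both $A$ and one of these hyperplanes have total volume at most $C(h/\underline h)ah^{d-1}\le C\gamma h^d$. On every other small cube, $u\mathbf 1_A$ is constant. Hence
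$$\Big|\int_Au\,d(\mu_n-\mu)\Big|\le C\gamma h^d\sup_A|u| .$$
Taking $u=1$ proves (i), and the first part of (ii) follows by dividing.

For Lipschitz $u$, subtract a constant so that $|u|\le\sqrt d\Lambda h$ on $A$. The same argument then applies, because $u$ varies by at most $\sqrt d\Lambda a\le C\gamma\Lambda h$ on a small cube.

For (iii), shrink the cell by the factor $1/(4\sqrt d)$ about one of its points in $Q$. The resulting cube lies in $\mathcal X$, so (i) applies. ∎

Let $Q_j=[j/(4L),1-j/(4L)]^d$, so that $Q_0=\mathcal X$ and $Q_L=Q$. Call a width *local* if it lies in $[\underline h,1/(4\sqrt dL)]$. For $j\ge1$, a cell of local width that meets $Q_j$ lies in $Q_{j-1}$, and on $\mathcal E$ it contains sample points.

### 6.2 Proofs Related to Section 5.1

*Proof of Proposition 1.* Let $D_l=\mathbb EU_l=I-\sum_j\beta_jK_{j\kappa\mathfrak h_l}$ and $\bar r_l=D_l\cdots D_1f$. By Lemma 1(i), the $D_l$ are convolutions with measures of total variation at most $1+W$. They commute with one another and with differentiation. Taylor's formula, the symmetry of $V$ and (2) give
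$$\|D_lf\|_\infty\le C\mathfrak h_l^\alpha,\qquad\|D_l\partial_if\|_\infty\le C\mathfrak h_l^{\alpha-1}.$$
Since $\mathfrak h_L=h$ and $\mathfrak h_0=1$, it follows that
$$\|\bar r_L\|_\infty\lesssim h^\alpha,\qquad\operatorname{Lip}(\bar r_l)\lesssim\mathfrak h_l^{\alpha-1}\quad(0\le l\le L).\tag{4}$$

The fluctuation $\xi_l=r_l-\bar r_l$ satisfies $\xi_0=0$ and $\xi_l=U_l\xi_{l-1}-Z_l$, where
$$Z_l=\sum_{t\in\mathcal T_l}w_t(g_t-\mathbb Eg_t),\qquad g_t=P_{H_t}\bar r_{l-1}-\bar r_{l-1}.$$
For a random function $u$, define the seminorm $[u]$ by
$$[u]^2=\sup_{x\ne y}\frac{\mathbb E|u(x)-u(y)|^2}{|x-y|}.$$

Let $\Lambda=\operatorname{Lip}(\bar r_{l-1})$. Then $|g_t|\le\sqrt d\Lambda h_t$. If $x$ and $y$ share a cell, then $|g_t(x)-g_t(y)|^2\le\sqrt d\Lambda^2h_t|x-y|$. Lemma 1(ii) therefore gives $[g_t]^2\le C\Lambda^2\mathfrak h_l$. The $g_t$ are independent, and $\sum_{t\in\mathcal T_l}w_t^2\le W^2/T_l$. Using (4) and (1), we obtain
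$$[Z_l]^2\lesssim\frac{\mathfrak h_{l-1}^{2\alpha-2}\,\mathfrak h_l}{N\mathfrak h_l^d}=\frac{h^{-\theta_L}}N,\qquad\mathbb EZ_L(x)^2\lesssim\frac{h^{1-\theta_L}}N.\tag{5}$$

Now let $u$ be independent of $H_t$. By Jensen's inequality and Lemma 1(ii),
$$\mathbb E|P_{H_t}u(x)-P_{H_t}u(y)|^2\le\Big(1\wedge\frac{\sqrt d|x-y|}{h_t}\Big)\big(|x-y|+2\sqrt dh_t\big)[u]^2\le(1+2d)|x-y|[u]^2 .$$
Hence $[\xi_l]\le C[\xi_{l-1}]+[Z_l]$, and so $[\xi_{L-1}]^2\lesssim h^{-\theta_L}/N$.

Jensen's inequality also gives $\mathbb E|u(x)-P_{H_t}u(x)|^2\le\sqrt dh_t[u]^2$. The weights of round $L$ sum to one, so
$$\mathbb E|U_L\xi_{L-1}(x)|^2\le Ch[\xi_{L-1}]^2\lesssim h^{1-\theta_L}/N .$$
Since $r_L=\bar r_L+U_L\xi_{L-1}-Z_L$, the claim follows from this bound, (4) and (5). ∎

*Proof of Proposition 2.* All widths are local. The difference $E_l=F_l-(f-r_l)$ satisfies $E_0=0$ and
$$E_l=E_{l-1}-\sum_{t\in\mathcal T_l}w_t\hat P_{H_t}E_{l-1}+\sum_{t\in\mathcal T_l}w_t\chi_t,\qquad\chi_t=\hat P_{H_t}(\varepsilon+r_{l-1})-P_{H_t}r_{l-1}.$$
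Let $\|u\|_l^2=\int_{Q_l}u^2\,d(\mu+\mu_n)$. Suppose that $\mathcal E$ holds and that $u$ takes a constant value $u_A$ on each cell $A$ of $H_t$. Then Lemma 2(i) gives
$$\|u\|_l^2\le3\sum_{A\cap Q_l\ne\emptyset}\mu_n(A)u_A^2 .\tag{6}$$
In particular $\|\hat P_{H_t}E_{l-1}\|_l\le\sqrt3\,\|E_{l-1}\|_{l-1}$. On $\mathcal E$ we therefore have
$$\|E_L\|_Q\lesssim\sum_l\sum_{t\in\mathcal T_l}|w_t|\,\|\chi_t\|_l .$$

The function $r_{l-1}$ is independent of the data and bounded by $(1+W)^L$. Condition on the transforms and on the number $n_A\ge1$ of observations in a cell $A\subset\mathcal X$. The value of $\chi_t$ on $A$ is then a mean of $n_A$ i.i.d. centered variables with variance at most $\sigma^2+(1+W)^{2L}$. So for $u=\chi_t$, each term in (6) has expectation $\lesssim1/n$. There are at most $h_t^{-d}\lesssim h^{-d}$ terms. This proves the bound on $\mathcal E$.

Finally, write $F_L(x)=\sum_i\omega_i(x)Y_i$. Induction over the rounds gives $\sum_i|\omega_i(x)|\le(1+W)^L-1$ for every design. The event $\mathcal E^c$ therefore contributes $\lesssim\mathbb P(\mathcal E^c)\le C/n$. ∎

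### 6.3 Proofs Related to Section 5.2

Throughout this subsection the design lies in $\mathcal E$. Since $\gamma\le1/C_0$, the sample is large enough for Lemma 2 to apply and for $\mathbb P(\mathcal E)\ge1/2$. Define
$$\bar U_l=I-\sum_{t\in\mathcal T_l}w_t\hat K_{h_t},\qquad\bar U_{>l}=\bar U_L\cdots\bar U_{l+1},\qquad\bar U=\bar U_{>0}.$$
Let $\mathcal M_j(J,\Lambda)$ be the set of functions $u$ with $|u|\le\Lambda/L$ on $\mathcal X$ and
$$|u(x)-u(y)|\le J+\Lambda|x-y|\qquad\text{for all }x,y\in Q_j .$$

**Lemma 3.** *Let $h\in[\underline h,1]$. The function $\hat K_hu$ is Lipschitz with constant $2\sqrt d\sup_{\mathcal X}|u|/h$. If $u\in\mathcal M_{j-1}(J,\Lambda)$ and $1\le j\le L$, then*
$$\hat K_hu\in\mathcal M_j(J,8d\Lambda)\cap\mathcal M_j\big(0,\,8d\Lambda+\sqrt dJ/h\big).$$

*Proof.* The first claim follows from Lemma 1(ii). If $h>1/(4\sqrt dL)$, it gives the Lipschitz constant $8d\Lambda$, which proves the second claim in this case.

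Otherwise $h$ is local. For $x,y\in Q_j$, the difference $|\hat P_Hu(x)-\hat P_Hu(y)|$ vanishes if the two points share a cell. It is always at most $J+\Lambda(|x-y|+2\sqrt dh)$. Apply Lemma 1(ii) again. ∎

**Lemma 4.** *Let $h_1,\dots,h_k$ be local widths, let $j+k\le L$, and let $u$ be a step function. Then*
$$|\hat K_{h_k}\cdots\hat K_{h_1}u-K_{h_k}\cdots K_{h_1}u|\le CL\gamma\sup_{Q_j}|u|\qquad\text{on }Q .$$

*Proof.* It suffices to prove this for fixed transforms and then average. Write the difference as
$$\sum_{i=1}^k\hat P_{H_k}\cdots\hat P_{H_{i+1}}(\hat P_{H_i}-P_{H_i})P_{H_{i-1}}\cdots P_{H_1}u .$$
The function $P_{H_{i-1}}\cdots P_{H_1}u$ is a step function, bounded on $Q_{j+i-1}$ by $\sup_{Q_j}|u|$. By Lemma 2(ii), applying $\hat P_{H_i}-P_{H_i}$ gives a function bounded on $Q_{j+i}$ by $C\gamma\sup_{Q_j}|u|$. On $Q$, the remaining operators only average these values. ∎

**Test functions.** For $0<\mathfrak h'\le1$, put $\lambda=\eta\mathfrak h'$ and
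$$f(x)=\tfrac12\lambda^\alpha\sin\big((x_1-\tfrac12)/\lambda\big),\qquad v_j=\bar U_j\cdots\bar U_1f .$$
Then $f\in\mathcal C^\alpha$. Let $Q'=[3/8,5/8]^d$, and let $G$ be the set of $x\in Q'$ with $\cos((x_1-\frac12)/\lambda)\ge1/2$. We have $\mu(G)\ge4^{-d}/5$ and
$$\partial_1f\ge\tfrac3{16}\lambda^{\alpha-1}\quad\text{within distance }\lambda/8\text{ of }G.\tag{7}$$

**Lemma 5.** *Suppose that $m_j(\mathfrak h')\le\eta$ for all $j\le k$. Then $v_k\in\mathcal M_k(0,C^L\lambda^{\alpha-1})$, and the Lipschitz constant of $v_k-f$ on $Q$ is $\lesssim\eta\lambda^{\alpha-1}$.*

*Proof.* We have $f\in\mathcal M_0(0,L\lambda^{\alpha-1})$. Lemma 3 gives $v_j\in\mathcal M_j(0,(1+8dW)^jL\lambda^{\alpha-1})$ for all $j$. Also, $|v_j|\le(1+W)^j\lambda^\alpha$.

Now consider $v_{j-1}-v_j=\sum_{t\in\mathcal T_j}w_t\hat K_{h_t}v_{j-1}$. The terms with $h_t\le\mathfrak h'$ have total absolute weight at most $\eta$ and Lipschitz constants $\lesssim\lambda^{\alpha-1}$ on $Q$. By the first claim of Lemma 3, the other terms have Lipschitz constants $\lesssim\lambda^\alpha/\mathfrak h'=\eta\lambda^{\alpha-1}$. Sum over $j\le k$. ∎

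**Decomposition of the risk.** Since $\mathbb P(\mathcal E)\ge1/2$, some design in $\mathcal E$ has conditional risk at most $2\mathcal R$ at $f$. Fix such a design. Write $F_L=\sum_i\omega_iY_i$, and let $\bar\omega_i$ be the expectation of $\omega_i$ over the transforms. Then $(I-\bar U)u=\sum_i\bar\omega_iu(X_i)$ for every function $u$.

Let $\hat r$ be the residual obtained by applying the operators $I-\sum_{t\in\mathcal T_l}w_t\hat P_{H_t}$ to $f$ in order. The conditional risk equals $\mathbb E\|\hat r\|_Q^2+\sigma^2\sum_i\mathbb E\|\omega_i\|_Q^2$. By independence, $\mathbb E\hat r=v_L$, and for $t\in\mathcal T_l$,
$$\mathbb E[\hat r\mid H_t]-\mathbb E\hat r=-w_t\bar U_{>l}(\hat P_{H_t}-\hat K_{h_t})v_{l-1}.$$
These are the Hájek projections of $\hat r$, that is, its projections onto mutually orthogonal subspaces. Let $\zeta_t=(\hat P_H-\hat P_{H'})v_{l-1}$, where $H$ and $H'$ are independent transforms of width $h_t$. The inequalities of Bessel and Jensen give
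$$\|v_L\|_Q^2+\frac12\sum_{l=1}^L\sum_{t\in\mathcal T_l}w_t^2\,\mathbb E\|\bar U_{>l}\zeta_t\|_Q^2+\sigma^2\sum_i\|\bar\omega_i\|_Q^2\le2\mathcal R.\tag{8}$$

*Proof of Proposition 3.* The number $\delta_0$ is either one of the widths or equal to one, so $\delta\ge N^{-1/d}$. The second claim follows from the definition of $\delta$.

If $\delta=(n\mathcal R)^{-1/d}$, then (3) gives $\delta\le C\bar h$, and hence $\mathcal R\ge c\delta^{2\alpha}$.

If $\delta=\delta_0$, apply Lemma 5 with $\mathfrak h'=\delta_0/2$ and $k=L$. Together with (7), it gives $v_L(x+\lambda e_1/8)-v_L(x)\ge\lambda^\alpha/64$ for all $x\in G$, once $C_0$ is large. Thus $\|v_L\|_Q^2\ge c\lambda^{2\alpha}$, and (8) completes the proof. ∎

*Proof of Proposition 4.* Use the test function associated with $\mathfrak h'$. Fix $t\in\mathcal T_l$ with $h:=h_t\le\mathfrak h$, and note that $h\le\eta\lambda$. Write
$$\zeta=\zeta_t,\qquad\psi=\bar U_{>l}\zeta,\qquad J=\lambda^{\alpha-1}h,\qquad z=\eta(h\wedge\delta)e_1,\qquad\Delta u=u(\cdot+z)-u .$$
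Since $h,\delta\le\eta^2$, the width $h$ and all widths below $\delta$ are local. Lemma 5 with $k=l-1$ implies
$$\sup_{Q_l}|\zeta|\lesssim J,\qquad\zeta\in\mathcal M_l(C^LJ,\,C^LJ/h).\tag{9}$$

*Step 1: round $l$ creates jumps.* Let $x\in G$. The cells of $x$ and $x+z$ lie within distance $\lambda/8$ of $x$. On the event of Lemma 1(iii), inequality (7) gives
$$\Delta P_Hf(x)\ge\frac{3J}{16\sqrt d}.$$
Replacing $P_H$ by $\hat P_H$ changes the left side by at most $C\gamma J$, by Lemma 2(ii). Then replacing $f$ by $v_{l-1}$ changes it by $\lesssim\eta J$, by Lemma 5. Independently, $H'$ places $x$ and $x+z$ in the same cell with probability at least $1/2$. For large $C_0$ we conclude that
$$\mathbb P\Big(\Delta\zeta(x)\ge\frac J{8\sqrt d}\Big)\ge\frac{|z|}{2\sqrt d\,h}\qquad(x\in G).\tag{10}$$

*Step 2: only widths below $\delta$ can affect these jumps.* Define
$$M_j=I-\sum_{t'\in\mathcal T_j:\ h_{t'}<\delta}w_{t'}K_{h_{t'}} .$$
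Let $M_{\le l}$, $M_{>l}$ and $M$ be the products of the $M_j$ over $j\le l$, over $j>l$ and over all $j$. Each is a convolution with a measure of total variation at most $(1+W)^L$, supported in the ball of radius $L\sqrt d\delta\le1/16$. In particular, they commute with one another and with $\Delta$.

Expand $\bar U_{>l}$ into products of at most $L-l$ operators $\hat K$. The coefficients have absolute sum at most $(1+W)^L$. There are two kinds of products.

- Suppose that some factor has width at least $\delta$. Start from (9), and use the second inclusion of Lemma 3 at that factor and the first inclusion at all others. The product maps $\zeta$ to a function with Lipschitz constant $\lesssim J/(h\wedge\delta)$ on $Q$. Its increment over $z$ is therefore $\lesssim\eta J$.
- Suppose that all factors have width below $\delta$. By Lemma 4 and (9), replacing each $\hat K$ by $K$ causes an error $\lesssim\gamma J\le\eta J$ on $Q$.

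Hence $|\Delta\psi-M_{>l}\Delta\zeta|\lesssim\eta J$ within distance $1/16$ of $Q'$. Applying $M_{\le l}$ gives
$$|M_{\le l}\Delta\psi-M\Delta\zeta|\lesssim\eta J\qquad\text{on }Q'.\tag{11}$$

*Step 3: widths below $\delta$ do not remove the jumps either.* We claim that
$$|(I-M)\Delta\zeta|\lesssim\sqrt\eta\,J\qquad\text{on }Q'.\tag{12}$$
If $\delta=\delta_0$, every round places absolute weight at most $\eta$ on widths below $\delta$. Then $I-M$ has total variation at most $(1+\eta)^L-1\lesssim\eta$, and (12) follows from (9).

Now let $\delta=(n\mathcal R)^{-1/d}$. Fine widths may carry substantial weight in this case, so we use the variance term of (8). It provides a point $x_0\in Q'$ with $\sum_i\bar\omega_i(x_0)^2\le C\mathcal R=C/(n\delta^d)$. By the Cauchy–Schwarz inequality, every $u$ satisfies
$$|(I-\bar U)u(x_0)|\le C\delta^{-d/2}\|u\|_{L_2(\mu_n)}.\tag{13}$$

Expand $I-\bar U$ as in Step 2. Every product containing a width at least $\delta$ also obeys the bound in (13). To see this, fix the transforms and consider the last such factor to be applied. The earlier factors are orthogonal projections in $L_2(\mu_n)$. By Lemma 2(iii), this factor then produces values of magnitude at most $C\delta^{-d/2}\|u\|_{L_2(\mu_n)}$ on $Q$. At $x_0$, the later factors only average values taken in $Q$.

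Subtract these products from (13) and apply Lemma 4 to the remaining ones. For every step function $u$, we obtain
$$|(I-M)u(x_0)|\lesssim\delta^{-d/2}\|u\|_{L_2(\mu_n)}+\gamma\|u\|_\infty.\tag{14}$$

Given $x\in Q'$, let $B$ be the half-open axis-parallel cube of side $4L\sqrt d\delta$ centered at $x_0$, and take
$$u(y)=\Delta\zeta(y-x_0+x)\,\mathbf 1_B(y).$$
This is a step function. Its five grids are two translates of $H$, two translates of $H'$, and a grid with $B$ as a cell. Moreover, $\|u\|_\infty\lesssim J$ by (9), and $(I-M)u(x_0)=(I-M)\Delta\zeta(x)$.

The function $\Delta\zeta$ vanishes at distance more than $|z|$ from the hyperplanes of $H$ and $H'$. So the support of $u$ lies in the intersection of $B$ with $\lesssim1+\delta/h$ slabs of thickness $2|z|$. Cover this set by small cubes. Since $a\le\gamma(h\wedge\delta)$, its empirical mass is
$$\lesssim(1+\delta/h)(|z|+a)\,\delta^{d-1}\lesssim\eta\,\delta^d .$$
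Now (14) yields (12).

*Step 4: summation.* By (11) and (12), we have $|M_{\le l}\Delta\psi-\Delta\zeta|\le J/(16\sqrt d)$ on $Q'$ for all $H$ and $H'$, once $C_0$ is large. Young's inequality and (10) give
$$\mathbb E\|\psi\|_Q^2\gtrsim\mathbb E\int_G|M_{\le l}\Delta\psi|^2\,d\mu\ge c\,\frac{J^2|z|}h=c\,\eta\,\lambda^{2\alpha-2}\,h\,(h\wedge\delta).\tag{15}$$

In the remaining sums, $t$ runs over the indices in $\mathcal T_l$ with $h_t\le\mathfrak h$. Since $d\ge2$ and $\delta\le\mathfrak h$,
$$\sum_t\frac1{h_t(h_t\wedge\delta)}\le\frac{\mathfrak h^{d-1}}\delta\sum_th_t^{-d}\le\frac{N\mathfrak h^{d-1}}\delta .$$
Because $\sum_t|w_t|>\eta$, the Cauchy–Schwarz inequality gives
$$\sum_tw_t^2\,h_t(h_t\wedge\delta)\ge\frac{\eta^2\,\delta\,\mathfrak h^{1-d}}N .$$
Insert this bound and (15) into (8), and recall that $\lambda=\eta\mathfrak h'$. ∎

### 6.4 Proofs Related to Section 4

We first record three properties of $\Psi_L$. It is nonincreasing in $N$, and it satisfies
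$$\bar h^{2\alpha}\le\Psi_L(n,N)\le3,\qquad\Psi_L(n,\bar N)\le3\bar h^{2\alpha}.\tag{16}$$
The lower bound holds because $h^{2\alpha}\vee(nh^d)^{-1}\ge\bar h^{2\alpha}$. The upper bounds follow by taking $h=1$ and $h=\bar h$, using $\theta_L\le d-1$. Finally, replacing $h$ by $1\wedge B^{1/d}h$ shows that
$$\Psi_L(n,N/B)\le B^{2+2\alpha/d}\,\Psi_L(n,N)\qquad(1\le B\le N).\tag{17}$$

*Proof of Theorem 1.* By (16), we may assume $N\le\bar N$. Let $B=2pL\kappa^{-d}$, so that $B\lesssim1$. If $N<B$ or $n<C$, then $\Psi_L(n,N)\gtrsim1$ and the empty ensemble suffices.

Otherwise use Definition 2 with parameters $(h,N/B)$, where $h$ attains $\Psi_L(n,N/B)$. The size is at most $N$. Propositions 1 and 2, together with (17), give the claim. ∎

*Proof of Theorem 2.* If $N>\bar N$, the claim follows from (3) and (16). The same is true if $\gamma>\eta$, because then $n\le C^L$. So we may work under the assumptions of Section 5.2. If $\delta>\eta^{2L}$, Proposition 3 gives $\mathcal R\ge C^{-L^2}$, which suffices.

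Otherwise put
$$h=\eta^{-2L}\delta\in[N^{-1/d},1],\qquad\mathfrak h_l=\eta^{2l}h^{s_l/s_L}.$$
Then $\mathfrak h_0=1$, $\mathfrak h_L=\delta$ and $\mathfrak h_l\le\eta^2\mathfrak h_{l-1}$. Since $\delta_0\le\delta<1$, some round $l$ has $m_l(\mathfrak h_l)>\eta$. Take the first such round. For $j<l$ we have $m_j(\mathfrak h_{l-1})\le m_j(\mathfrak h_j)\le\eta$. Proposition 4 with $(\mathfrak h,\mathfrak h')=(\mathfrak h_l,\mathfrak h_{l-1})$ and the identity (1) now give
$$\mathcal R\ge C^{-L^2}h^{1-\theta_L}/N .$$
Proposition 3 gives $\mathcal R\ge C^{-L^2}h^{2\alpha}$ and $\mathcal R\ge(nh^d)^{-1}$. Adding the three bounds proves the theorem. ∎

*Proof of Theorem 3.* The same reductions apply. If $\delta>\eta^2$, Proposition 3 gives $\mathcal R\ge C^{-L}$.

Otherwise the common width is $\delta_0\le\delta$, so $m_j(\delta)=m_j(1)$ for all $j$. Apply Proposition 4 with $(\mathfrak h,\mathfrak h')=(\delta,1)$ to the first round with $m_l(\delta)>\eta$. This gives $\mathcal R\ge C^{-L}\delta^{2-d}/N$. Since $1-\theta_1=2-d$, Proposition 3 completes the proof. ∎

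*Proof of Corollaries 1 and 2.* Since $\nu_L\ge d$, the width $h=\bar h$ is admissible for $N=\bar h^{-\nu_L}$. It gives
$$\Psi_L(n,\bar h^{-\nu_L})\le3\bar h^{2\alpha}.\tag{18}$$
Conversely, suppose that $\Psi_L(n,N)\le\Gamma'\bar h^{2\alpha}$. The first two terms of $\Psi_L$ force the minimizer to satisfy $1/\Gamma'\le h/\bar h\le\Gamma'$. Since $|1-\theta_L|\le d$, the third term then gives
$$N\ge(\Gamma')^{-d-1}\,\bar h^{-\nu_L}.\tag{19}$$
Corollary 1 follows from (18), (19) and Theorems 1 and 2.

For Corollary 2 we have $q<1$, so
$$(1-q)(d-1)q^L\le\nu_L-d\le(d-1)q^L .$$
If $L=\lceil L_n\rceil$, then $q^L\le1/\log n$, and hence $\bar h^{-\nu_L}\le e\,\bar h^{-d}$. Part (i) follows from (18) and Theorem 1.

If $L\le(1-\tau)L_n$, then $q^L\ge(\log n)^{\tau-1}$. We may assume $\Gamma\ge1$. Theorem 2 and (19) give
$$\Gamma^{d+2}\,C^{(d+1)L^2}\ge\bar h^{-(\nu_L-d)}\ge\exp\big(c(\log n)^\tau\big).$$
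Since $L^2=O((\log\log n)^2)$, part (ii) follows. ∎

## 7 Conclusion

Parallel and sequential histogram transform ensembles are separated by a strict hierarchy in model size. Each round saves a polynomial factor in the number of cells needed for the minimax rate, and the exponent $\nu_L$ is exact. The saving arises because finer histograms repair the jumps left by many coarse ones. For $\alpha<(d+1)/2$, order $\log\log n$ rounds reduce the whole ensemble to the size of one histogram, at a logarithmic cost in risk. It remains open whether the same exponents govern Mondrian partitions, and how they change when the grids within a round are coupled.
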